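\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\eps}{\varepsilon}
\begin{document}

\begin{center}
{\Large \textbf{Cram\'er's theorem without a mixing rate for products of independent bounded random fields, and variable selection in spatial regression}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\bigskip

\noindent\textbf{Abstract.} We study random fields on $\Z^d$ for which any two sets of sites beyond some fixed distance have maximal correlation at most $\rho<1$. No decay of the dependence is assumed. We prove that the cumulant tensors of a bounded field of this kind are bounded operators, uniformly in the number $N$ of sites. We deduce that the inner product of two independent, centered, bounded such fields, when its variance has order $N$, has normal tails with vanishing relative error up to $o(N^{1/6})$ standard deviations. This is Cram\'er's range for independent observations. The range cannot be enlarged and independence cannot be dropped. We apply the result to stationary regression with errors independent of the covariates, exponential tails, a nondegenerate design and at most $N^{1/2-\eta}$ variables. A selection rule with no bandwidth asymptotically controls the probability of a false selection. For a fixed model, the critical threshold for its strong consistency is that of Hannan and Quinn.

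\section{Introduction}

\noindent Variable selection in spatial regression has mostly been studied with a parametric model for the covariance of the errors (\cite{hoeting}, \cite{chu}), or under a mixing condition with a prescribed rate (\cite{wang}). Ebende Penda, Bouka and Nkiet \cite{ebn} adapted the criterion of \cite{mbina} to a grid of $N=n^d$ sites. Their consistency theorem assumes that the errors are independent of the covariates, and that the strong mixing coefficient of two sets of sites at distance $t$ is $O(t^{-a})$ with $a>4d$, whatever the sizes of the sets. It also assumes eight moments and several isotropy conditions, and uses penalties $N^{-\gamma}$ with $\gamma<1/2$. It does not say how likely a false selection is, or how small the penalty may be.

Both questions concern the tails of a sum of dependent variables. For the central limit theorem, Bradley \cite{bradley92} showed that this type of mixing needs no rate. The finer results known to us all require a rate or a special structure. Normal approximation of tails with small relative error, due to Cram\'er \cite{cramer} in the independent case, is available under fast, typically exponential, mixing (\cite{saulis}, \cite{gao}) and for linear fields (\cite{bsx}). Laws of the iterated logarithm, which determine the smallest strongly consistent penalty (\cite{hq}, \cite{suzuki}, \cite{ysz}), are proved under rate conditions in \cite{neader} for fields and in \cite{shao} for sequences. Such conditions can hardly be checked on one realization of a spatial process.

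We show that independence of the errors and the covariates makes the rate unnecessary. It is enough that the maximal correlation be at most $\rho<1$ beyond a single distance. Under this condition, the inner product $S$ of two independent, centered, bounded fields, with variance $s^2$ of order $N$, satisfies
\[
\frac{P(S>xs)}{1-\Phi(x)}=1+O\Big(\frac{1+x}{N^{1/6}}\Big),\qquad 0\leqslant x\leqslant cN^{1/6},
\]
where $\Phi$ is the standard normal distribution function. Stationarity is not needed. By contrast, the sum of a single field of this class need not be asymptotically normal. For stationary regression with exponential tails, a nondegenerate design and at most $N^{1/2-\eta}$ variables, we then obtain a selection rule calibrated by normal quantiles. It estimates variances by the all-lags formula that underlies the test of Clifford, Richardson and H\'emon \cite{crh}, which goes back to Bartlett \cite{bartlett}.

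The proof has two main steps. The first derives from mixing a Poincar\'e-type inequality for polynomials, and from it operator bounds for all cumulant tensors. It develops the random splitting that Bradley \cite{bradley92} and Bryc and Smole\'nski \cite{bryc} applied to sums, and uses the classical relations between Appell polynomials and cumulants \cite{gs}. The second step bounds the cumulants of $S$ by a graph expansion. Estimating such sums by orienting the graph is an idea of Mingo and Speicher \cite{mingo}, and the passage from cumulants to tails follows the method of \cite{saulis}. A related phenomenon, the approximate normality of inner products of independent log-concave vectors, is studied in \cite{jlv}.

Section \ref{model} describes the model and Section \ref{proc} the selection rule. Assumptions and results are stated in Section \ref{res}. Section \ref{ex} gives an example showing that the tail theorem is sharp. The proofs are gathered in Section \ref{proofs}.

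\section{Model and relevant set}\label{model}

\noindent Let
\[
Y_i=BX_i+\eps_i,\qquad i\in\Z^d,
\]
where $X_i\in\R^p$ and $\eps_i\in\R^q$ form independent, centered, stationary fields and $B=(b_{lj})$ is a $q\times p$ matrix. The pairs $(X_i,Y_i)$ are observed on $\mathcal{I}_n=\{1,\dots,n\}^d$, and $N=n^d$. The relevant set $I_1$ consists of the indices $j$ for which the column $b_{\bullet j}$ is not zero.

Let $V_1$ be the covariance matrix of $X_i$ and put $D_i=V_1^{-1}X_i$. Writing coordinates as superscripts, we have $b_{lj}=\E(D_i^{(j)}Y_i^{(l)})$. The criterion by which \cite{ebn} ranks the $j$-th variable equals $|b_{\bullet j}|/(V_1^{-1})_{jj}$. Here and below, $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product of vectors, matrices or tensors. The estimation error of $b_{lj}$ is governed by
\[
S_{lj}=\sum_{i\in\mathcal{I}_n}D_i^{(j)}\eps_i^{(l)},
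\]
an inner product of two independent fields. Its variance is
\begin{equation}\label{var}
s_{lj}^2=\sum_h N_h\,\E\big(D_0^{(j)}D_h^{(j)}\big)\,\E\big(\eps_0^{(l)}\eps_h^{(l)}\big),
\end{equation}
where $N_h$ is the number of pairs $(i,i')\in\mathcal{I}_n^2$ with $i-i'=h$.

\section{The variable selection procedure}\label{proc}

\subsection{Estimation of the coefficients and of their variances}

\noindent Let $\overline{X}$ and $\widehat{V}_1$ be the empirical mean and covariance matrix of the covariates, and put $\widehat{D}_i=\widehat{V}_1^{-1}(X_i-\overline{X})$. Least squares with an intercept gives $\widehat{b}_{lj}=N^{-1}\sum_i\widehat{D}_i^{(j)}Y_i^{(l)}$ and residuals $\widehat{\eps}_i$. For $x,y\in\R^{\mathcal{I}_n}$ put
\[
c_h(x)=\frac{1}{N_h}\sum_{i-i'=h}x_ix_{i'},\qquad v(x,y)=\sum_{h:\,N_h>0}N_h\,c_h(x)\,c_h(y).
\]
We estimate \eqref{var} by $\widehat{s}_{lj}^{\,2}=v(\widehat{D}^{(j)},\widehat{\eps}^{(l)})$. All lags are used, so there is no bandwidth to choose.

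\subsection{Estimation of the relevant set}

\noindent Define
\[
T_{lj}=\frac{N\widehat{b}_{lj}}{\widehat{s}_{lj}},\qquad T^0_{lj}=\frac{N(\widehat{b}_{lj}-b_{lj})}{\widehat{s}_{lj}},
\]
both being set to $0$ if $\widehat{V}_1$ is singular or $\widehat{s}_{lj}^{\,2}\leqslant0$. For a threshold $z>0$, the selected set is
\[
\widehat{I}_1(z)=\Big\{j:\ \max_{1\leqslant l\leqslant q}|T_{lj}|>z\Big\}.
\]

\section{Main results}\label{res}

\subsection{Assumptions}

\noindent Let $t\geqslant1$ and $\rho<1$. A random field $U$, indexed by a subset of $\Z^d$, satisfies condition $M(t,\rho)$ if
\[
|\mathrm{Cov}(f,g)|\leqslant\rho\sqrt{\Var(f)\Var(g)}
\]
whenever $f$ and $g$ are square integrable functions of $(U_i)_{i\in A}$ and $(U_i)_{i\in A'}$, and the finite sets $A$ and $A'$ are at Euclidean distance at least $t$. The following assumptions are used only for the regression model.

\begin{assumption}\label{a1}
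The fields $X$ and $\eps$ are centered, strictly stationary and independent of each other.
\end{assumption}

\begin{assumption}\label{a2}
The field $(X,Y)$ satisfies $M(t,\rho)$.
\end{assumption}

\begin{assumption}\label{a3}
There are $C_0>0$ and $0<\eta<1/2$ such that $p+q\leqslant N^{1/2-\eta}$, every coordinate $U$ of $X_0$ or $\eps_0$ satisfies $\E e^{|U|/C_0}\leqslant2$, the rows of $V_1^{-1}$ have $\ell^1$ norm at most $C_0$, and $s_{lj}^2\geqslant N/C_0$ for all $l,j$.
\end{assumption}

\begin{remark}
For a strictly stationary field with $d\geqslant2$, let $\varphi(t)$ bound the strong mixing coefficients of all pairs of finite sets at distance at least $t$. Bradley \cite{bradley93} proved that their maximal correlations are then at most $2\pi\varphi(t)$. Assumption \ref{a2} therefore holds as soon as $\varphi(t)<1/(2\pi)$ for one value of $t$. In particular it follows from the mixing assumption of \cite{ebn}, whatever the rate.
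\end{remark}

\subsection{Results}

\noindent For a random vector $U\in\R^N$, let $\kappa_k(U)$ be the symmetric tensor of its joint cumulants of order $k$. For a tensor $T$ of order $a+b$ with $a,b\geqslant1$, put
\[
\|T\|_{a,b}=\sup\big\{\langle T,u\otimes v\rangle:\ u\in(\R^N)^{\otimes a},\ v\in(\R^N)^{\otimes b},\ |u|=|v|=1\big\}.
\]
We call $U$ \emph{$\theta$-regular} if it is centered, has moments of all orders, and
\[
\|\kappa_k(U)\|_{a,k-a}\leqslant\theta^kk!\qquad\textrm{for all }k\geqslant2,\ 1\leqslant a<k.
\]

\begin{theorem}\label{th1}
Let $\Lambda\subset\Z^d$ be finite, and let $(U_i)_{i\in\Lambda}$ be a centered real field with $|U_i|\leqslant1$ that satisfies $M(t,\rho)$. Then $U$ is $\theta$-regular, with $\theta$ depending only on $d$, $t$ and $\rho$.
\end{theorem}

\begin{theorem}\label{th2}
Let $U,U'\in\R^N$ be independent and $\theta$-regular. Put $S=\langle U,U'\rangle$, suppose that $s^2=\Var(S)>0$, and let $\Delta=s/(\theta^2N^{1/3})$. There are absolute constants $c,C>0$ such that
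\begin{equation}\label{cramer}
\Big|\frac{P(S>xs)}{1-\Phi(x)}-1\Big|\leqslant C\,\frac{1+x}{\Delta}\qquad\textrm{for }0\leqslant x\leqslant c\Delta,
\end{equation}
and $|\E e^{\mathrm{i}yS/s}-e^{-y^2/2}|\leqslant C(1+|y|^3)/\Delta^3$ for all real $y$.
\end{theorem}

\noindent The two theorems together give the result announced in the introduction.

\begin{corollary}\label{cor}
Let $U$ and $U'$ be independent centered fields on any set of $N$ sites of $\Z^d$, each bounded by $1$ and satisfying $M(t,\rho)$. Suppose that $S=\sum_iU_iU'_i$ has variance $s^2\geqslant\sigma_0^2N$ with $\sigma_0>0$. Then
\[
\Big|\frac{P(S>xs)}{1-\Phi(x)}-1\Big|\leqslant C\,\frac{1+x}{N^{1/6}}\qquad\textrm{for }0\leqslant x\leqslant cN^{1/6},
\]
where $c,C>0$ depend only on $d,t,\rho,\sigma_0$.
\end{corollary}

\begin{remark}
In this setting, the bound on the characteristic function gives the rate $N^{-1/2}$ for test functions $f$ with $\int(1+|y|^3)|\widehat f(y)|\,dy<\infty$. In Kolmogorov distance we obtain $N^{-1/6}$, which we do not claim to be optimal. Regularity is preserved by bounded linear maps and by independent sums, and holds for centered Gaussian vectors with bounded covariance operator. Theorem \ref{th2} therefore also covers filtered fields and fields with a Gaussian component.
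\end{remark}

\noindent By truncation we obtain a law of the iterated logarithm for unbounded fields.

\begin{theorem}\label{th3}
Let $U$ and $U'$ be independent, centered, strictly stationary real fields on $\Z^d$ with a finite moment of some order greater than $2$, such that $(U,U')$ satisfies $M(t,\rho)$. Then $\sigma^2=\sum_h\E(U_0U_h)\E(U'_0U'_h)$ converges absolutely. If $\sigma>0$, then almost surely
\[
\limsup_{n\to\infty}\frac{\sum_{i\in\mathcal{I}_n}U_iU'_i}{\sqrt{2N\log\log N}}=\sigma .
\]
\end{theorem}

\noindent In the last theorem, $p$, $q$, $B$ and the laws of the fields may depend on $n$, while $t,\rho,C_0,\eta$ are fixed.

\begin{theorem}\label{th4}
Suppose that Assumptions \ref{a1} to \ref{a3} hold for all large $n$. Let $A>0$ and $0<c<\min(\eta,1/6)$.
\begin{itemize}
\item[(i)] Uniformly in $l$, $j$ and $0\leqslant x\leqslant A\sqrt{\log N}$,
\[
P(\pm T^0_{lj}>x)=(1-\Phi(x))\big(1+O(N^{-c})\big).
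\]
\item[(ii)] Let $N^{-A}\leqslant\alpha\leqslant1/2$ and $z=\Phi^{-1}(1-\alpha/(2pq))$. Then
\[
P\big(\widehat{I}_1(z)\not\subset I_1\big)\leqslant\alpha\big(1+O(N^{-c})\big).
\]
If moreover $\max_lN|b_{lj}|/s_{lj}\geqslant z+\Phi^{-1}(1-\alpha/\#I_1)$ for every $j\in I_1$, then $P(\widehat{I}_1(z)\neq I_1)\leqslant2\alpha(1+O(N^{-c}))$.
\item[(iii)] Suppose that the model does not depend on $n$, and let $z_n=\sqrt{\lambda\log\log N}$. If $\lambda>2$, then almost surely $\widehat{I}_1(z_n)=I_1$ for all large $n$. If $0<\lambda<2$, then almost surely every irrelevant variable is selected infinitely often.
\end{itemize}
\end{theorem}

\noindent Up to the factor $1+O(N^{-c})$, the bounds in (ii) are the Bonferroni bounds for exactly normal estimators with known variances.

\section{An example}\label{ex}

\noindent Let $\zeta$ have density proportional to $e^{-|y|}$ on $[-\sqrt N/2,\sqrt N/2]$. Given $\zeta$, let $U_i$, $i\in\mathcal{I}_n$, be independent signs with mean $\zeta/\sqrt N$.

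\begin{proposition}\label{prop}
Let $X$ consist of independent symmetric signs, independent of $U$, and put $\eps_i=X_iU_i$. The fields $U$ and $(X,\eps)$ satisfy $M(1,16/19)$, and the following holds as $N\to\infty$.
\begin{itemize}
\item[(i)] Each $\eps_i$ is independent of the whole field $X$, but $\langle X,\eps\rangle/\sqrt N=\sum_iU_i/\sqrt N$ has a non-normal limit.
\item[(ii)] Let $U'$ be an independent copy of $U$ and $S=\langle U,U'\rangle$. Then $s^2\sim N$, and $\log P(S>xs)=o(x^2)$ whenever $x/N^{1/6}\to\infty$ and $x=o(\sqrt N)$.
\end{itemize}
\end{proposition}

\noindent Thus Corollary \ref{cor} needs the two fields to be independent as processes. Beyond $N^{1/6}$ even the normal exponent $-x^2/2$ can be wrong, whereas for bounded independent observations it remains correct up to $o(\sqrt N)$. The law of $U$ depends on $N$, as Corollary \ref{cor} allows.

\section{Proofs}\label{proofs}

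\subsection{Proof of Theorem \ref{th1}}

\noindent We write $\nabla^jF$ for the tensor of all partial derivatives of order $j$.

\begin{lemma}\label{poinc}
Under the hypotheses of Theorem \ref{th1}, there is $C=C(d,t,\rho)$ such that every real polynomial $F$ on $\R^\Lambda$ satisfies
\[
\Var F(U)\leqslant\sum_{j\geqslant1}C^j\,\E|\nabla^jF(U)|^2 .
\]
\end{lemma}

\noindent\textit{Proof}. We build two unbiased approximations of $F(U)$ that use distant sets of sites. All auxiliary variables are independent of $U$.

Call two sites of $\Z^d$ close if their distance is less than $t$. Toss a fair coin $c_{ij}\in\{0,1\}$ for every ordered pair of close sites, including $i=j$. Put $i\in\Lambda$ in $A$ if $c_{ij}=1$ for all $j$ close to $i$. Put $j\in\Lambda$ in $A'$ if $c_{ij}=0$ for all $i$ close to $j$. Then $A$ and $A'$ are at distance at least $t$. Each of them contains the sites independently, with the same probability $\pi_0=\pi_0(d,t)>0$.

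Let $r=1+2/\pi_0$, and let the angles $\omega_i$ be independent with density
\[
\frac1{2\pi}\Big(1+\frac2{\pi_0}\sum_{m\geqslant1}r^{-m}\cos m\omega\Big)\geqslant0.
\]
Put $u_i=re^{\mathrm{i}\omega_i}\mathbf{1}_{\{i\in A\}}$, and define $u'$ from $A'$ in the same way. The $u_i$ are independent, and $\E u_i^m=1$ for all $m\geqslant0$. Hence $\E(u_i-1)^m=0$ for $m\geqslant1$. With $uU=(u_iU_i)_i$, Taylor's formula reads
\[
F(uU)-F(U)=\sum_{\beta\neq0}\frac{\partial^\beta F(U)}{\beta!}\,U^\beta(u-1)^\beta .
\]
Given $U$, the terms are centered, and terms whose multi-indices have different supports are orthogonal. The sum of $2^{-|\beta|}$ over the multi-indices with a given support is $1$, where $|\beta|=\sum_i\beta_i$. The Cauchy--Schwarz inequality within each support gives
\begin{equation}\label{approx}
\E|F(uU)-F(U)|^2\leqslant\sum_{j\geqslant1}\big(2(r+1)^2\big)^j\,\E|\nabla^jF(U)|^2 .
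\end{equation}

Let $F_1$ and $F_2$ be the real parts of $F(uU)$ and $F(u'U)$. Given $(u,u')$, they are functions of $(U_i)_{i\in A}$ and $(U_i)_{i\in A'}$. So $M(t,\rho)$ yields
\[
\Var(F_1-F_2\mid u,u')\geqslant(1-\rho)\big(\Var(F_1\mid u)+\Var(F_2\mid u')\big).
\]
Since $F(U)=\E(F_1\mid U)$, convexity gives $\Var F(U)\leqslant\E\Var(F_1\mid u)$, and likewise for $F_2$. Therefore
\[
2(1-\rho)\Var F(U)\leqslant\E(F_1-F_2)^2\leqslant4\,\E\big(F_1-F(U)\big)^2,
\]
and \eqref{approx} completes the proof. \hfill$\Box$

\bigskip

\noindent Let $L(u)=\E e^{\langle u,U\rangle}$ for $u\in\R^\Lambda$. Define the symmetric Appell tensors $A_k(x)$ by
\[
\frac{e^{\langle u,x\rangle}}{L(u)}=\sum_{k\geqslant0}\langle A_k(x),u^{\otimes k}\rangle .
\]
They are polynomials in $x$, with $A_0=1$ and $\E A_k(U)=0$ for $k\geqslant1$. Differentiation in $x_i$ multiplies the left side by $u_i$. Hence, for a symmetric tensor $T$ of order $k$,
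\[
\partial_{i_1}\cdots\partial_{i_j}\langle T,A_k\rangle=\langle T(i_1,\dots,i_j,\cdot),A_{k-j}\rangle .
\]
Let $w_k$ be the supremum of $\E\langle T,A_k(U)\rangle^2$ over $|T|\leqslant1$; it suffices to consider symmetric $T$. Lemma \ref{poinc} gives $w_k\leqslant\sum_{j=1}^kC^jw_{k-j}$, so that $w_k\leqslant(2C)^k$ by induction. The tensors $G_{ab}=\E(A_a(U)\otimes A_b(U))$ thus satisfy $\|G_{ab}\|_{a,b}\leqslant(2C)^{(a+b)/2}$.

Near the origin we have
\begin{align*}
\frac{L(u+v)}{L(u)L(v)}&=1+\sum_{a,b\geqslant1}\langle G_{ab},u^{\otimes a}\otimes v^{\otimes b}\rangle,\\
\log\frac{L(u+v)}{L(u)L(v)}&=\sum_{a,b\geqslant1}\frac{\langle\kappa_{a+b}(U),u^{\otimes a}\otimes v^{\otimes b}\rangle}{a!\,b!}.
\end{align*}
Expand the logarithm of the first series and regard each $G_{ab}$ as an operator. Then $\kappa_{a+b}(U)/(a!\,b!)$ is obtained from
\[
\sum_{m\geqslant1}\frac{(-1)^{m-1}}m\sum_{\substack{a_1+\dots+a_m=a\\ b_1+\dots+b_m=b}}G_{a_1b_1}\otimes\cdots\otimes G_{a_mb_m}
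\]
by symmetrizing separately the $a$ indices paired with $u$ and the $b$ indices paired with $v$. All $a_i,b_i$ are positive, so there are at most $2^{a+b}$ terms. Operator norms multiply under tensor products, and the symmetrizations are orthogonal projections. Hence $\|\kappa_{a+b}(U)\|_{a,b}\leqslant(8C)^{(a+b)/2}a!\,b!$, and we may take $\theta=\sqrt{8C}$. \hfill$\Box$

\subsection{Technical lemmas}

\noindent A \emph{network} is a finite multigraph without loops in which each vertex $w$ carries a symmetric tensor $T_w$ with one index for each incident edge. Its \emph{value} is the sum, over all labellings of the edges by $\{1,\dots,N\}$, of the product of the corresponding entries. Given an order on the vertices, call a vertex \emph{extremal} if it precedes all its neighbours or follows all of them.

\begin{lemma}\label{net}
Fix any order. The absolute value of a network is at most the product of $|T_w|$ over the extremal vertices and of $\|T_w\|_{a_w,b_w}$ over the others, where $a_w$ and $b_w$ count the edges from $w$ to earlier and to later vertices.
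\end{lemma}

\noindent\textit{Proof}. Contract the vertices one at a time in the given order. After each step we hold a tensor indexed by the edges that join treated to untreated vertices. A non-extremal vertex acts on it as an operator of norm $\|T_w\|_{a_w,b_w}$ tensored with an identity. An extremal vertex acts by tensor multiplication by $T_w$ or by contraction with $T_w$, and both maps have norm $|T_w|$. \hfill$\Box$

\begin{lemma}\label{cum}
Let $U,U'\in\R^N$ be independent and $1$-regular, $S=\langle U,U'\rangle$, $R=N^{1/3}$ and $C_*=2000$. Then
\[
|\kappa_k(S)|\leqslant k!\,(C_*R)^k\qquad\textrm{for }3\leqslant k\leqslant R/(4C_*^2).
\]
\end{lemma}

\noindent\textit{Proof}. We use induction on $k$, for all pairs $(U,U')$ at once. Regularity with $a=1$ gives
\begin{equation}\label{hs}
|\kappa_j(U)|\leqslant\sqrt N\,j!,
\end{equation}
and in particular $\kappa_2(S)\leqslant4N$.

\medskip
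\noindent\textit{Step 1: moment tensors.} Let $M_l(U)=\E U^{\otimes l}$. We claim that
\begin{equation}\label{mom}
|M_l(U)|\leqslant(5R)^l\qquad\textrm{for }0\leqslant l<k,
\end{equation}
and likewise for $U'$. This is clear for $l\leqslant1$. For $l\geqslant2$, note that $|M_l(U)|^2=\E\langle U,U''\rangle^l$, where $U''$ is an independent copy of $U$. Take $y=\sqrt{l/N}$, so that $C_*Ry\leqslant1/2$. The moment--cumulant formula and the induction hypothesis for $(U,U'')$ give
\[
|M_l(U)|^2\leqslant l!\,y^{-l}\exp\Big(2Ny^2+\sum_{j=3}^l(C_*Ry)^j\Big)\leqslant\big(e^3\sqrt{lN}\big)^l\leqslant(25R^2)^l,
\]
because $l\leqslant R$.

\medskip
\noindent\textit{Step 2: the expansion.} A pair $(\pi,\pi')$ of partitions of $\{1,\dots,k\}$ defines a network. Its vertices are the blocks of $\pi$, which carry cumulants of $U$, and the blocks of $\pi'$, which carry cumulants of $U'$. Each element is an edge between the two blocks containing it. By the moment--cumulant formula, $\E S^k=\langle M_k(U),M_k(U')\rangle$ is the sum of the values of all these networks. Values multiply over connected components, so $\kappa_k(S)$ is the sum over the connected networks.

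First consider the pairs in which $\pi$ or $\pi'$ has a single block. If both do, the value is at most $Nk!^2\leqslant6\,k!R^k$ in absolute value, since $k!\leqslant6R^{k-3}$. If only $\pi$ does, group the partitions $\pi'$ by the block containing $1$. The total is
\[
\sum_{j=2}^{k-1}\binom{k-1}{j-1}\big\langle\kappa_k(U),\kappa_j(U')\otimes M_{k-j}(U')\big\rangle .
\]
By regularity, \eqref{hs}, \eqref{mom} and $j!\leqslant2R^{j-2}$, its absolute value is at most $k!(10R)^k$. The same bound holds if only $\pi'$ has a single block.

\medskip
\noindent\textit{Step 3: removal of pendant vertices.} Consider any other connected pair. Call a vertex \emph{pendant} if it has exactly one neighbour, possibly joined to it by several edges. No two pendant vertices are adjacent. Deleting them all leaves a connected graph with at least two vertices, which we call the \emph{core}. Let $e$ be its number of edges. For a core vertex $w$, let $d_w\geqslant1$ be its degree in the core, let $L_w$ be the set of its deleted edges, and put $l_w=\#L_w$. Thus $\sum_wl_w=k-e$.

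Fix the core, with its labelled edges, and the sets $L_w$. The pairs with these data are obtained by choosing an arbitrary partition of each $L_w$ into pendant blocks. Summing over these choices gives one network on the core. Its tensor $T_w$ is the cumulant of order $d_w+l_w$ of one vector, contracted with the moment tensor of order $l_w$ of the other. Put
\[
m_w=(d_w+l_w)!\,(5R)^{l_w}.
\]
Regularity and \eqref{mom} give $\|T_w\|_{a,b}\leqslant m_w$ for $a,b\geqslant1$. They also give $|T_w|\leqslant m_w$ when $l_w\geqslant1$. When $l_w=0$, \eqref{hs} gives $|T_w|\leqslant\sqrt N\,m_w$.

Let $\nu$ be the number of core vertices with $l_w=0$. Each has at least two distinct neighbours in the core, so $\nu\leqslant e$. In a uniformly random order, each is extremal with probability at most $2/3$. Hence there is an order in which at most $2\nu/3$ of them are extremal. By Lemma \ref{net}, the network on the core has absolute value at most
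\begin{equation}\label{core}
N^{\nu/3}\prod_wm_w=R^\nu(5R)^{k-e}\prod_w(d_w+l_w)! .
\end{equation}

\medskip
\noindent\textit{Step 4: counting.} Suppose that the core has $r$ blocks of $\pi$ and $r'$ blocks of $\pi'$. Non-pendant blocks have at least two elements, so $\nu\leqslant r+r'\leqslant k$. Number the vertices on each side, which counts every configuration $r!\,r'!$ times. For prescribed sizes $(d_w,l_w)$, the number of numbered configurations is at most
\[
\frac{k!}{e!\prod_wl_w!}\cdot\frac{e!^2}{\prod_wd_w!}.
\]
Also $\prod_w(d_w+l_w)!\leqslant4^k\prod_wd_w!\,l_w!$. By \eqref{core}, these sizes contribute at most
\[
4^kk!\,\frac{e!}{r!\,r'!}\,R^\nu(5R)^{k-e}\leqslant k!\,(40R)^k .
\]
Here we used $1/(r!\,r'!)\leqslant2^k/\nu!$ and $e!/\nu!\leqslant R^{e-\nu}$. There are at most $2^k$ choices for $e$, at most $4^k$ for the two sequences of degrees, and at most $4^k$ for the $l_w$. Together with Step 2,
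\[
|\kappa_k(S)|\leqslant k!\,R^k\big(6+2\cdot10^k+1280^k\big)\leqslant k!\,(C_*R)^k.
\]
\hfill$\Box$

\bigskip

\noindent The next lemma is a variant of the cumulant lemmas of \cite{saulis}. We prove it in the form that we need.

\begin{lemma}\label{tail}
Let $W$ have mean $0$, variance $1$ and moments of all orders, and suppose that $|\kappa_k(W)|\leqslant k!\,\Delta^{-k}$ for $3\leqslant k\leqslant\Delta^2$. Then the two conclusions of Theorem \ref{th2} hold with $W$ in place of $S/s$.
\end{lemma}

\noindent\textit{Proof}. By enlarging $C$ we may assume that $\Delta$ is large. Choose an even $m\in[\Delta^2/8,\Delta^2/4]$ and put $K(z)=\sum_{k=2}^m\kappa_k(W)z^k/k!$. For complex $|z|\leqslant\sqrt m$ we have
\[
|K(z)-z^2/2|\leqslant2|z/\Delta|^3\leqslant1/4 .
\]
By Cauchy's estimate, the Taylor coefficients of $e^K$ satisfy $|a_k|\leqslant2e^{m/2}m^{-k/2}$. For $k\leqslant m$ they equal $\E W^k/k!$. In particular,
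\[
\E\big(W/(10\sqrt m)\big)^m\leqslant2(\sqrt e/10)^m\leqslant2e^{-1.8m}.
\]
So $\Omega=\{|W|\leqslant10\sqrt m\}$ satisfies $P(\Omega^c)\leqslant2e^{-1.8m}$.

Let $|z|\leqslant\sqrt m/100$ and $Q=\sum_{k<m}(zW)^k/k!$. On $\Omega$ we have $|e^{zW}-Q|\leqslant2(e/10)^m$. Outside $\Omega$ we have $|Q|\leqslant e^{m/10}(W/(10\sqrt m))^m$. Finally, $|\E Q-e^{K(z)}|\leqslant4e^{m/2}100^{-m}$. These three bounds give
\begin{equation}\label{h}
H(z):=e^{-z^2/2}\,\E\big(e^{zW}\mathbf{1}_\Omega\big)=1+O\big(|z/\Delta|^3+e^{-m}\big).
\end{equation}
This proves the bound on the characteristic function for $|y|\leqslant\sqrt m/100$, and for larger $|y|$ that bound is trivial.

Now let $0\leqslant x\leqslant c\Delta$ with $c$ small. Let $F$ be the distribution function of $W-x$ under the probability proportional to $e^{xW}\mathbf{1}_\Omega\,dP$. Its characteristic function is $e^{-y^2/2}H(x+\mathrm{i}y)/H(x)$. By \eqref{h} and Cauchy's estimate for $H'$, this equals $e^{-y^2/2}(1+O(|y|/\Delta))$ for $|y|\leqslant c\Delta$. Esseen's smoothing inequality gives $\sup|F-\Phi|=O(1/\Delta)$. Integrating by parts,
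\begin{align*}
P(\{W>x\}\cap\Omega)&=H(x)e^{-x^2/2}\int_{(0,\infty)}e^{-xy}\,dF(y)\\
&=H(x)\Big(1-\Phi(x)+O\big(e^{-x^2/2}/\Delta\big)\Big).
\end{align*}
We conclude by \eqref{h}, the bound on $P(\Omega^c)$, and $e^{-x^2/2}\leqslant C(1+x)(1-\Phi(x))$. \hfill$\Box$

\begin{lemma}\label{quad}
Let $U$ be $\theta$-regular. For every vector $a$, symmetric matrix $A$ and even $r\geqslant2$,
\[
\|\langle a,U\rangle\|_{L^r}\leqslant C\theta r|a|,\qquad\|\langle U,AU\rangle-\E\langle U,AU\rangle\|_{L^r}\leqslant C\theta^2r^2|A|,
\]
with an absolute constant $C$.
\end{lemma}

\noindent\textit{Proof}. We use the bound $\sum_\pi\prod_{J\in\pi}(\#J)!\leqslant2^mm!$, where $\pi$ runs over the partitions of $m$ elements. It holds because a partition with ordered blocks can be obtained by cutting a permutation.

For $k\geqslant2$, the $k$-th cumulant of $\langle U,AU\rangle$ is a sum of connected networks. Each has $k$ vertices carrying $A$, whose $2k$ edges are partitioned among vertices carrying cumulants of $U$. Partitions with a singleton contribute zero. For the others, connectedness forces each cumulant vertex to have at least two distinct neighbours. Order the $A$-vertices, and insert each cumulant vertex between its first and last neighbour. No cumulant vertex is then extremal, so Lemma \ref{net} bounds the $k$-th cumulant by
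\[
(2\theta)^{2k}(2k)!\,|A|^k\leqslant(16\theta^2|A|)^kk!^2 .
\]
The moment--cumulant formula bounds the $r$-th central moment by $(32\theta^2|A|)^rr!^2$. The linear case follows in the same way from $|\kappa_k(\langle a,U\rangle)|\leqslant(\theta|a|)^kk!$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th2}}

\noindent Apply Lemma \ref{cum} to $U/\theta$ and $U'/\theta$. It gives $|\kappa_k(S/s)|\leqslant k!(C_*/\Delta)^k$ for $3\leqslant k\leqslant R/(4C_*^2)$. Since $s^2\leqslant4\theta^4N$, we have $\Delta^2\leqslant4R$. Lemma \ref{tail} therefore applies with $\Delta/(4C_*)$ in place of $\Delta$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th3}}

\noindent We use the inequality of Utev and Peligrad \cite{utev}. If the $\xi_k$ are centered and any two disjoint subfamilies have maximal correlation at most $\rho<1$, then for $r\geqslant2$
\begin{equation}\label{up}
\E\max_{m}\Big|\sum_{k\leqslant m}\xi_k\Big|^r\leqslant C(r,\rho)\Big(\sum_k\E|\xi_k|^r+\Big(\sum_k\E\xi_k^2\Big)^{r/2}\Big).
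\end{equation}
Splitting $\Z^d$ into residue classes modulo $\lceil t\rceil$ extends \eqref{up} to fields satisfying $M(t,\rho)$, enumerated in any order. With $r=2$ it shows that the covariance operators of $U$ and $U'$ are bounded on $\ell^2(\Z^d)$. Both covariance functions are thus square summable. Hence $\sigma^2$ converges absolutely, and $S_n=\sum_{i\in\mathcal{I}_n}U_iU'_i$ satisfies $\Var(S_n)/N\to\sigma^2$.

For $2^{m-1}<n\leqslant2^m$, truncate both fields at level $m^b$, recenter them, and let $S_n^\circ$ be the resulting inner product. By the moment assumption, we can choose $b$ so that each summand of $S_n-S_n^\circ$ has variance $O(m^{-4})$. By \eqref{up}, $\Var(S_n^\circ)/N\to\sigma^2$ and
\begin{equation}\label{trunc}
P\Big(\max_{2^{m-1}<n\leqslant2^m}|S_n-S_n^\circ|>2^{md/2}\Big)=O(m^{-4}).
\end{equation}
By Theorem \ref{th1}, the truncated fields are $O(m^b)$-regular. Put $\psi_n=\sigma\sqrt{2N\log\log N}$. Theorem \ref{th2} and \eqref{trunc} give, for each fixed $0<x<2$,
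\begin{equation}\label{md}
P(S_n>x\psi_n)=(\log n)^{-x^2+o(1)} .
\end{equation}

Fix $0<\delta<1$. Divide $(2^{m-1},2^m]$ into $\lceil m^\delta\rceil$ nearly equal intervals. With $x^2=1+2\delta$, the probabilities \eqref{md} at the right endpoints of all these intervals have a finite sum. Each interval adds $O(2^{md}m^{-\delta})$ sites. By \eqref{up}, the probability that $S^\circ_n$ oscillates by more than $2^{md/2}$ on one of these $\lceil m^\delta\rceil$ intervals is
\[
O\big(m^{\delta-\delta r/2}+m^{2br}2^{md(1-r/2)}\big),
\]
which is summable for large $r$. With \eqref{trunc}, the Borel--Cantelli lemma gives $\limsup S_n/\psi_n\leqslant\sqrt{1+2\delta}$.

For the lower bound take $x^2=1-\delta$ and $n_k=\lfloor\exp(k^{1+\delta})\rfloor$. By Chebyshev's inequality, $\sum_kP(|S_{2n_{k-1}}|>n_k^{d/2})<\infty$. So, by \eqref{md}, the events
\[
E_k=\big\{S_{n_k}-S_{2n_{k-1}}>x\psi_{n_k}-n_k^{d/2}\big\}
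\]
satisfy $\sum_kP(E_k)=\infty$. For large $k$ they depend on sets of sites at mutual distance at least $t$. By \eqref{up}, the variance of a partial sum of their indicators is at most a constant times its mean. Hence infinitely many $E_k$ occur almost surely, and $\limsup S_n/\psi_n\geqslant\sqrt{1-\delta}$. Let $\delta\to0$. \hfill$\Box$

\subsection{Proof of Theorem \ref{th4}}

\noindent Write $\xi=\Ot(a_N)$ if, for every $A'>0$, there is $C$ such that $P(|\xi|>Ca_N\log^CN)=O(N^{-A'})$. All such bounds below are uniform in the indices. They therefore hold simultaneously for polynomially many indices.

Let $\mathcal{U}$ be the collection of the real fields $X^{(j)}$, $D^{(j)}$ and $\eps^{(l)}$. By Assumption \ref{a3} they have uniformly exponential tails. Truncate each of them at $\log^2N$ and recenter it. For every $A'$, this changes its values on $\mathcal{I}_n$ by $\Ot(N^{-A'})$ and all covariances by $O(N^{-A'})$. By Theorem \ref{th1}, the truncated fields and their pairwise sums and differences are $O(\log^2N)$-regular. Lemma \ref{quad} with $r$ of order $\log N$, together with polarization, gives for $U,U'\in\mathcal{U}$ and symmetric $G$
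\begin{equation}\label{forms}
\langle a,U\rangle=\Ot(|a|),\qquad\langle U,GU'\rangle=\E\langle U,GU'\rangle+\Ot(|G|).
\end{equation}

\noindent\textit{The numerator.} By \eqref{forms}, the empirical means and the entries of $\widehat{V}_1-V_1$ are $\Ot(N^{-1/2})$, and $\langle X^{(j)},\eps^{(l)}\rangle=\Ot(\sqrt N)$. The largest $\ell^1$ norm of a row is a submultiplicative matrix norm. In this norm $\widehat{V}_1-V_1=\Ot(N^{-\eta})$, and hence $\widehat{V}_1^{-1}-V_1^{-1}=\Ot(N^{-\eta})$. It follows that
\begin{equation}\label{num}
N(\widehat{b}_{lj}-b_{lj})=\langle\widehat{D}^{(j)},\eps^{(l)}\rangle=S_{lj}+\Ot(N^{1/2-\eta}),\qquad S_{lj}=\Ot(\sqrt N).
\end{equation}
Consequently each of $\widehat{D}^{(j)}-D^{(j)}$ and $\widehat{\eps}^{(l)}-\eps^{(l)}$ is the sum of a constant $\Ot(N^{-1/2})$ and a combination of the $X^{(k)}$ whose coefficients have $\ell^1$ norm $\Ot(N^{-\eta})$.

\medskip
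\noindent\textit{The denominator.} Consider the symmetric matrices on $\mathcal{I}_n$ whose $(i,i')$ entry depends only on $i-i'$. This space has an orthonormal basis $(G_h)$ indexed by the pairs of lags $\pm h$. There are at most $2^dN$ basis matrices, and each has at most two nonzero entries per row. Put
\[
\Gamma(x,y)=\sum_h\langle x,G_hy\rangle G_h,\qquad\textrm{so that}\qquad v(x,y)=\langle\Gamma(x,x),\Gamma(y,y)\rangle .
\]
By \eqref{up}, the covariance and cross-covariance matrices of the fields in $\mathcal{U}$ have bounded operator norm, hence Euclidean norm $O(\sqrt N)$. The matrix $\E\Gamma(U,U')$ is an orthogonal projection of one of them. Applying \eqref{forms} to each coordinate gives $|\Gamma(U,U')|=\Ot(\sqrt N)$. For the constant vector $\mathbf{1}$ we have $|G_h\mathbf{1}|\leqslant\sqrt2$, so that $|\Gamma(\mathbf{1},U)|=\Ot(\sqrt N)$, while $|\Gamma(\mathbf{1},\mathbf{1})|=N$. By bilinearity,
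\[
\widehat{s}_{lj}^{\,2}=v(D^{(j)},\eps^{(l)})+\Ot(N^{1-\eta}).
\]

Drop the superscripts, and let $\Sigma$ be the covariance matrix of $D$ on $\mathcal{I}_n$. By stationarity it lies in the span of the $G_h$. Apply \eqref{forms} first to $D$ conditionally on $\eps$, which independence permits, and then to $\eps$:
\[
v(D,\eps)=\langle D,\Gamma(\eps,\eps)D\rangle=\langle\eps,\Sigma\eps\rangle+\Ot(\sqrt N)=s_{lj}^2+\Ot(\sqrt N).
\]
Together with \eqref{num} and $s_{lj}^2\geqslant N/C_0$, this gives
\begin{equation}\label{stud}
\widehat{s}_{lj}/s_{lj}=1+\Ot(N^{-\eta}),\qquad T^0_{lj}=S_{lj}/s_{lj}+\Ot(N^{-\eta}).
\end{equation}

\noindent Proof of (i): Apply Theorem \ref{th2} to the truncations of $\pm D^{(j)}$ and $\eps^{(l)}$, for which $1/\Delta=O(N^{-1/6}\log^4N)$. Using both signs, \eqref{cramer} extends to $x\geqslant-1$ with $1+|x|$ in place of $1+x$. For $x\leqslant A\sqrt{\log N}$, a shift of $x$ by $O(N^{-\eta}\log^CN)$ multiplies $1-\Phi(x)$ by $1+O(N^{-c})$. The exceptional probabilities in \eqref{stud} can be made smaller than any power of $N^{-1}$. This proves (i).

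\medskip
\noindent Proof of (ii): For $j\notin I_1$ we have $T_{lj}=T^0_{lj}$. Since $z=O(\sqrt{\log N})$, the first bound follows from (i) and a union bound. Now let $z'=\Phi^{-1}(1-\alpha/\#I_1)$ and $j\in I_1$, and choose $l$ with $N|b_{lj}|/s_{lj}\geqslant z+z'$. By \eqref{stud}, outside a negligible event, $|T_{lj}|\leqslant z$ forces
\[
-\mathrm{sign}(b_{lj})\,T^0_{lj}\geqslant z'-O(N^{-\eta}\log^CN).
\]
As in (i), this has probability at most $(\alpha/\#I_1)(1+O(N^{-c}))$. Summing over $j\in I_1$ gives the second bound.

\medskip
\noindent Proof of (iii): By the Borel--Cantelli lemma, the error terms in \eqref{stud} tend to $0$ almost surely. Theorem \ref{th3}, applied to $\pm D^{(j)}$ and $\eps^{(l)}$, then gives
\[
\limsup_{n\to\infty}\frac{|T^0_{lj}|}{\sqrt{2\log\log N}}=1\qquad\textrm{almost surely.}
\]
This settles both claims for the irrelevant variables. If $b_{lj}\neq0$, then $|T_{lj}|/\sqrt N$ has a positive limit, so the variable $j$ is eventually selected. \hfill$\Box$

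\subsection{Proof of Proposition \ref{prop}}

\noindent Given $\zeta=y$, the pairs $(X_i,U_i)$ are independent, and their total Fisher information about $y$ is at most $4/3$. Let $f$ be a function of these pairs and $g(y)=\E(f\mid\zeta=y)$. The Cram\'er--Rao inequality gives $g'(y)^2\leqslant\frac43\Var(f\mid\zeta=y)$. Integration by parts on each side of the origin gives $\E(g(\zeta)-g(0))^2\leqslant4\,\E g'(\zeta)^2$. Hence
\[
\Var g(\zeta)\leqslant\tfrac{16}3\big(\Var f-\Var g(\zeta)\big),\qquad\textrm{that is,}\qquad\Var g(\zeta)\leqslant\tfrac{16}{19}\Var f .
\]
Functions of disjoint sets of sites are independent given $\zeta$, so their covariance is that of their conditional expectations. This proves $M(1,16/19)$.

For (i), each $U_i$ is a symmetric sign independent of $X$, and so is $\eps_i$. Conditioning on $\zeta$ shows that $\sum_iU_i/\sqrt N$ converges in law to the sum of a Laplace variable and an independent standard normal variable.

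For (ii), we have $s^2=N+N(N-1)(\E\zeta^2/N)^2\sim N$. Let $\zeta'$ be the variable that defines $U'$. Given $(\zeta,\zeta')$, the sum $S$ has mean $\zeta\zeta'$ and variance at most $N$. Put $y=(xs+2\sqrt N)^{1/2}$, which is $o(\sqrt N)$. Chebyshev's inequality gives
\[
P(S>xs)\geqslant\tfrac34P(\zeta>y)^2\geqslant c\,e^{-2y}.
\]
Finally, $y=O(\sqrt x\,N^{1/4})=o(x^2)$ when $x/N^{1/6}\to\infty$. \hfill$\Box$

\end{document}
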